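\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\tletr}{{\tt letrec}}
\newcommand{\tin}{{\tt in}}
\newcommand{\MBA}{\mathbb{A}}
\newcommand{\LRL}{\mathit{LRL}}
\newcommand{\GF}{\mathit{GF}}
\newcommand{\FA}{\mathit{FA}}
\newcommand{\Fix}{\mathit{Fix}}
\newcommand{\Perm}{\mathit{Perm}}
\newcommand{\Sym}{\mathit{Sym}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\at}{\mathit{at}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\bag}[1]{\llbracket #1 \rrbracket}
\newcommand{\reduce}{{\sc LetrecReduce}}

\title{The First-Order Theory of Higher Order Expressions with Recursive Let}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study first-order sentences built from equations modulo $\alpha$-equivalence and freshness constraints on higher-order expressions with a recursive let. Their truth is shown to be decidable if only expressions are quantified. If atoms are quantified as well, the theory is equivalent to true arithmetic; its $\exists^*\forall^*$ fragment is decidable and its $\exists^*\forall^*\exists^*$ fragment is not. The whole theory, including atom quantifiers, is decidable if the expression variables range over garbage-free expressions, and also for pure lambda terms.
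\end{abstract}
Keywords: Nominal constraints, recursive let, first-order theory, fixpoints of permutations, garbage, decidability

\section{Introduction}

Unification decides the positive existential sentences about equality of terms. Many tasks also need negation and alternating quantifiers, for instance checking that a list of patterns is exhaustive. For terms without binders the whole first-order theory is decidable \cite{malcev,maher,comon-lescanne}, and Mal'cev's result even admits function symbols whose arguments may be permuted.

Nominal unification \cite{upg} treats binders by means of atoms, permutations and freshness constraints. Ayala-Rinc\'on, Fern\'andez, Nantes-Sobrinho and Vale \cite{nep} decide first-order formulas over nominal terms in which all atoms are concrete names. Nominal logic \cite{pitts} also quantifies over atoms. In that setting, the decision procedures that we know of are for existential problems \cite{cheney,lakin}.

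Schmidt-Schau{\ss}, Kutsia, Levy and Villaret \cite{sklv} extended nominal unification by a recursive let. The bindings of an environment are unordered, so an expression can be a fixpoint of a permutation that moves its free atoms. Their algorithm controls these fixpoints using permutation groups, and the unification problem is NP-complete. The extended version with Kutz \cite{sklvk} proves the same bound in the presence of atom variables, and shows that garbage-free expressions have no such fixpoints. Fixpoint constraints were also taken as a primitive of nominal syntax in \cite{fixpoints}.

For unification, then, the new fixpoints are harmless. We ask whether they remain harmless under negation and quantifiers. The question arises in the application proposed in \cite{sklv}, which is reasoning about program transformations. Unification computes the overlaps of rules, but one also wants to know that a set of cases covers all expressions, or that it covers all solutions of a problem. As far as we know, quantifier alternation has not been considered for letrec-expressions, and decidability of the theory with quantified atoms was not known even for lambda terms.

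Our main tool is an algorithm \reduce\ that removes all expressions from a sentence. What remains speaks only about finite sets of atoms and permutation groups on them. The algorithm first bounds the height of witnesses by a back-and-forth argument. This method is due to Ferrante and Rackoff \cite{ferrante-rackoff}, and the use of elements that no constructor of the formula produces is familiar from \cite{malcev,maher}. The new point is to play the game on whole orbits of expressions, so that it is unaffected by quantified atoms and swappings. A second phase replaces the leaves of the bounded witnesses by their symmetry groups.

{\em Results}: As in \cite{sklv}, the language contains tuples of every length. Truth is decidable for sentences without atom quantifiers (Theorem \ref{thm:concrete}). With atom quantifiers, the theory is equivalent to true arithmetic (Theorem \ref{thm:arith}). Its $\exists^*\forall^*$ fragment is decidable (Theorem \ref{thm:ea}) and its $\exists^*\forall^*\exists^*$ fragment is undecidable (Theorem \ref{thm:eae}). The negative results need only environments with two bindings. The whole theory is decidable if the expression variables range over garbage-free expressions, or over expressions with at most one binding per environment (Theorem \ref{thm:gf}). It is also decidable for letrec-free expressions over a finite signature without tuples that has a symbol of arity at least two, in particular for pure lambda terms (Theorem \ref{thm:lambda}).

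\section{The Ground Language of Expressions}

Let $\MBA$ be a countably infinite set of atoms. Let ${\cal F}$ be a decidable set of function symbols that contains an $n$-tuple symbol for every $n \ge 0$. The language $\LRL$ of \cite{sklv} is given by
\[ e ::= a \mid \lambda a.e \mid (f~e_1 \ldots e_n) \mid (\tletr~a_1.e_1;\ldots;a_n.e_n~\tin~e_{n+1}). \]
In a letrec, $n\ge 1$, and the atoms $a_1,\ldots,a_n$ are distinct and bind in all of $e_1,\ldots,e_{n+1}$. We identify expressions that differ only by renaming bound atoms and reordering bindings. So $=$ denotes $\alpha$-equivalence. The set of free atoms of $u$ is $\FA(u)$, and $a\#u$ means $a\notin\FA(u)$. Permutations of atoms move only finitely many atoms, and $(a~b)$ is a swapping, where $a=b$ is allowed.

We write every expression as $c(\bar a;\bar u)$, with a {\em constructor} $c$, a list $\bar a$ of distinct atoms and a list $\bar u$ of {\em arguments}. The constructors are the function symbols (no atoms), $\lambda$ (one atom, one argument), $\tletr_n$ ($n$ atoms, $n+1$ arguments), and $\at$, where $\at(a;)$ is the expression $a$. The {\em depth} of $c(\bar a;\bar u)$ is one more than the maximal depth of an argument. Throughout, $\max\emptyset=0$. We use the following standard facts; (E3) is Definition 3.1 of \cite{sklvk}.

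\begin{description}
\item[(E1)] $\pi\cdot c(\bar a;\bar u)=c(\pi\bar a;\pi\cdot\bar u)$ and $\FA(\pi\cdot u)=\pi(\FA(u))$. Permutations that agree on $\FA(u)$ have the same effect on $u$.
\item[(E2)] $b\#a$ iff $b\ne a$. For $c\neq\at$, we have $b\#c(\bar a;\bar u)$ iff $b$ is in $\bar a$ or $b\#u_j$ for all $j$.
\item[(E3)] Expressions with different constructors are different. For $\at$ and for function symbols, equality is componentwise. For $c=\lambda$ or $c=\tletr_n$, we have $c(\bar a;\bar u)=c(\bar b;\bar v)$ iff $a_i\#c(\bar b;\bar v)$ for all $i$, and there are a permutation $\rho$ of the argument positions that fixes the last one and a permutation $\pi$ of the atoms in $\bar a,\bar b$, such that $\pi(b_{\rho(i)})=a_i$ for all $i$ and $u_j=\pi\cdot v_{\rho(j)}$ for all $j$.
\end{description}

\begin{example}\label{ex:bag}
Let $\bag{u_1,\ldots,u_n}$ abbreviate $(\tletr~b_1.u_1;\ldots;b_n.u_n~\tin~())$, where the $b_i$ are fresh. By (E3), two such expressions are equal iff they list the same multiset. In particular $(a~b)\cdot\bag{a,b}=\bag{a,b}$. This is the fixpoint found in \cite[Example 2.2]{sklv}.
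\end{example}

In $(\tletr~a_1.u_1;\ldots;a_n.u_n~\tin~u_{n+1})$, draw an edge from $j$ to $i$ if $a_i\in\FA(u_j)$. An expression is {\em garbage-free} if, in each of its letrec-subexpressions, all bindings are reachable from the body $n+1$. Let $\GF$ be the set of garbage-free expressions. Let $\LRL_d$ be the set of expressions in which every environment has at most $d$ bindings, so that $\LRL_0$ is letrec-free.

In Sections \ref{sec:alg}--\ref{sec:dec}, the letter $\CC$ denotes one of $\LRL$, $\GF$, $\LRL_1$, $\LRL_0$. Each of them has the following property.

\begin{description}
\item[(L)] $\CC$ is closed under permutations, under taking arguments and under forming tuples. For $\bar u$ in $\CC$, whether $c(\bar a;\bar u)\in\CC$ depends only on $c$ and on the truth values of the statements $a_i\#u_j$.
\end{description}

The next lemma is known for $\GF$ \cite[Sect.~8]{sklvk}. We include its short proof.

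\begin{lemma}\label{lem:rigid}
If $u\in\GF\cup\LRL_1$ and $\pi\cdot u=u$, then $\pi$ fixes every atom in $\FA(u)$.
\end{lemma}
\begin{proof}
We use induction on the depth. Atoms and function symbols are immediate. Otherwise, write $u=c(\bar a;\bar u)$ with binders $\bar a$ that $\pi$ does not move. Then $u=c(\bar a;\pi\cdot\bar u)$. By (E3) there are $\rho$ and a permutation $\sigma$ of $\bar a$ with $\sigma(a_{\rho(i)})=a_i$ and $u_j=\sigma\pi\cdot u_{\rho(j)}$.

If $\rho(j)=j$, then $\sigma\pi$ fixes $\FA(u_j)$ pointwise by induction. Hence $\rho(i)=i$ for every $a_i\in\FA(u_j)$. If $u$ is garbage-free, then starting at the body shows that $\rho$ is the identity. If there is only one binder, this holds anyway. So $\sigma$ is the identity, and $\pi$ fixes every $\FA(u_j)$ pointwise. \qed
\end{proof}

\section{A Reduction Algorithm for First-Order Sentences}\label{sec:alg}

There are {\em atom variables} and {\em expression variables} $X,Y$. The letters $A,B,C$ stand for atom variables or concrete atoms.

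\begin{definition}
{\em Terms} are given by $t::=X\mid (A~B)\cdot t\mid c(\bar A;\bar t)$. {\em Formulas} are built from $A\doteq B$, $A\#t$ and $s\doteq t$ using Boolean connectives and quantifiers over both kinds of variables.

Let $D$ be $\MBA$ or a finite nonempty subset of $\MBA$ that contains the concrete atoms of the formula. In the structure $\MM(\CC,D)$, atom variables range over $D$ and expression variables range over $\CC$. Terms are evaluated in $\LRL$. An atomic formula is false if one of its environments receives the same binder twice. The {\em theory of $\CC$} is the set of sentences that are true in $\MM(\CC,\MBA)$. \qed
\end{definition}

\begin{example}
The fixpoint constraint $X\in\Fix(\pi)$ of \cite{sklv} is the formula $X\doteq\pi\cdot X$. Thus completeness of a finite set of unifiers $(\sigma_i,\nabla_i,{\cal X}_i)$ for a problem $(\Gamma,\nabla)$ is expressed by a sentence without atom quantifiers:
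\[\textstyle \forall\bar X.\ (\Gamma\wedge\nabla)\to\bigvee_i\exists\bar Y_i.\ (\bar X\doteq\bar X\sigma_i\wedge\nabla_i\sigma_i\wedge{\cal X}_i),\]
where the variables $\bar Y_i$ of the $i$-th unifier are renamed apart. That every instance of a term $s$ is matched by one of the terms $l_1,\ldots,l_n$ is a $\forall^*\exists^*$ sentence, also if the terms contain atom variables.
\end{example}

In formulas, $\pi$ denotes a list of swappings $(A~B)$, and $\pi^{-1}$ is the reversed list.

\begin{lemma}\label{lem:decomp}
Every atomic formula can be effectively transformed into an equivalent Boolean combination of formulas of the forms
\[A\doteq B,\qquad A\#X,\qquad X\doteq\pi\cdot Y,\qquad \pi\cdot X\doteq c(\bar A;\bar t).\]
\end{lemma}
\begin{proof}
Distinguish cases according to which of the atoms and atom variables in the formula are equal. In each case they behave like concrete atoms, and cases with a repeated binder are false. Move swappings to the variables by (E1), and simplify freshness constraints by (E1) and (E2). Replace an equation with constructors on both sides by the finite Boolean combination given by (E3), and continue with the arguments. Finally, $\pi\cdot X\doteq\pi'\cdot Y$ is equivalent to $X\doteq\pi^{-1}\pi'\cdot Y$. \qed
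\end{proof}

A formula is {\em flat} if its atomic formulas have one of the first three forms or the form $X\doteq c(\bar A;\bar Y)$. By (L), the fourth form is equivalent to
$\exists X'\bar Y.\,(X'\doteq\pi\cdot X\wedge X'\doteq c(\bar A;\bar Y)\wedge\bar Y\doteq\bar t)$.
Repeating these steps makes any formula flat.

Let $\Perm(D)$ be the group of permutations that move only atoms of $D$. The words {\em orbit} and {\em invariant} always refer to this group.

\begin{definition}
The {\em type} of an expression $u$ is the pair $(S,G)$, where $S=\FA(u)\cap D$ and $G=\{\pi|_S\mid\pi\in\Perm(D),\ \pi\cdot u=u\}$.

The structure $\TT(\CC,D)$ has two sorts: $D$, and the set of types of expressions in $\CC$. Its atomic formulas are $A\doteq B$, $A\#\tau$ and $\tau\in\Fix(\pi)$. For $\tau=(S,G)$, the second means $A\notin S$, and the third means that $\pi(S)=S$ and $\pi|_S\in G$. \qed
\end{definition}

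Let $u$ have type $\tau$, and let $a\in D$ and $\pi\in\Perm(D)$. By (E1), $a\#u$ iff $a\#\tau$, and $\pi\cdot u=u$ iff $\tau\in\Fix(\pi)$.

Fix a finite set $\Sigma$ of constructors that includes those of the input sentence. Let $w$ be their maximal number of arguments. A {\em decomposition} of $u\in\CC$ is a representation $u=c(\bar a;\bar u)$ with $c\in\Sigma$ and $\bar a$ in $D$. The arguments of decompositions are the {\em children} of $u$. By (E3), each child lies in the orbit of an argument of any one decomposition. So the children of $u$ lie in at most $w$ orbits.

We call $u$ {\em opaque} if it has no decomposition. The {\em height} $\hgt(u)$ is $0$ if $u$ is opaque, and otherwise one more than the maximal height of a child. Opacity, height and depth are constant on orbits.

\begin{lemma}\label{lem:supply}
The types of $\LRL$ are all pairs $(S,G)$ with $S\subseteq D$ finite and $G$ a subgroup of $\Sym(S)$. The types of $\GF$, $\LRL_1$ and $\LRL_0$ are those with $G$ trivial. For every type of $\CC$ there are opaque expressions in $\CC$ that have this type, have all their free atoms in $D$, and lie in infinitely many different orbits.
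\end{lemma}
\begin{proof}
Let $S=\{a_1,\ldots,a_n\}$. The tuple $(a_1,\ldots,a_n)$ has type $(S,\{\mathit{id}\})$. By Lemma \ref{lem:rigid}, there are no other types in $\GF$, $\LRL_1$ or $\LRL_0$. In $\LRL$, the expression $\bag{\,g\cdot(a_1,\ldots,a_n)\mid g\in G\,}$ has type $(S,G)$ by Example \ref{ex:bag}.

If $u$ is one of these expressions, then $(u,(),\ldots,())$ has the same type. It is opaque whenever its tuple symbol is not in $\Sigma$, and different lengths give different orbits. \qed
\end{proof}

\subsection{Rules of the Algorithm \reduce}

The input sentence is made flat and put into prenex form, and $\forall$ is written as $\neg\exists\neg$. Let $X_1,\ldots,X_k$ be its expression variables, from the outermost to the innermost. Define
\[r_0=1,\qquad r_{i+1}=r_i+2(w+1)^{r_i},\qquad K=(w+1)^{r_k}.\]
The intermediate formulas also contain {\em opaque variables} $Z$, which range over the opaque expressions of $\CC$, and {\em type variables} $\tau$. The following three rules are applied in turn, each of them exhaustively.

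\paragraph*{Expansion.} Let $T_H$ be the set of terms that are built from opaque variables and the constructors in $\Sigma$, have no swappings and at most $H$ nested constructors, and carry a different variable at every atom position and every opaque leaf. Up to renaming, $T_H$ is finite.

For $t\in T_H$ with variables $\bar A,\bar Z$, let $\mathit{ok}_t$ say that no environment of $t$ has a repeated binder and that the value of $t$ is in $\CC$. By (L), this is a Boolean combination of atom equations and freshness constraints on subterms of $t$. From the outside in, and with fresh variables, apply
\[\mbox{(Expand)}\quad\frac{\exists X_i.\,\psi}{\bigvee_{t\in T_{iK}}\exists\bar A\,\exists\bar Z.\ (\mathit{ok}_t\wedge\psi[t/X_i])}\]

\paragraph*{Simplification.} The rule (Simp) applies Lemma \ref{lem:decomp} and replaces every equation $\pi\cdot Z\doteq c(\bar A;\bar t)$ by {\em false}. Afterwards opaque variables occur only in formulas $A\#Z$ and $Z\doteq\pi\cdot Z'$.

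\paragraph*{Elimination.} Consider a subformula $\exists Z.\psi$, where $\psi$ has no quantifiers over opaque variables. It may have quantifiers over atoms and types. Let $Z_1,\ldots,Z_m$ be its other opaque variables. Orient the equations between $Z$ and $Z_i$ as $Z\doteq\pi\cdot Z_i$, and let $\ell$ bound the lengths of these lists $\pi$.

Obtain $\psi^\tau$ from $\psi$ by replacing $Z\doteq\pi\cdot Z_i$ by {\em false}, $Z\doteq\pi\cdot Z$ by $\tau\in\Fix(\pi)$, and $A\#Z$ by $A\#\tau$. With fresh variables $\tau,\bar A,\bar B$, apply
\[\mbox{(Elim)}\quad\frac{\exists Z.\,\psi}{(\exists\tau.\,\psi^\tau)\ \vee\ \bigvee_{i=1}^m\exists\bar A\bar B.\ \psi[(A_1~B_1)\cdots(A_\ell~B_\ell)\cdot Z_i/Z]}\]
and then apply (Simp) again.

\begin{example}
Consider $\exists Z.\,(\neg C\#Z\wedge\forall AB.\,\neg Z\doteq(A~B)\cdot Z_1)$. The first disjunct produced by (Elim) simplifies to $\exists\tau.\,\neg C\#\tau$. It is true, and a witness for $Z$ can be found in any other orbit than that of $Z_1$ with a suitable type. The second disjunct, in which $Z$ is one swapping away from $Z_1$, is false.
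\end{example}

\section{Soundness and Completeness of \reduce}

\begin{theorem}\label{thm:reduce}
\reduce\ terminates on every sentence $\varphi$. Its output is true in $\TT(\CC,D)$ iff $\varphi$ is true in $\MM(\CC,D)$.
\end{theorem}

The main work is to justify the bounds in (Expand). For a tuple $\bar x$ in $\CC$, let $N_0(\bar x)$ be the union of the orbits of its components. Let $N_{i+1}(\bar x)$ consist of the elements of $N_i(\bar x)$ and their children. These sets are invariant. For a single expression $x$, the set $N_r(x)$ consists of at most $(w+1)^r$ orbits.

\begin{definition}
Let $r\ge1$. An {\em $r$-map} from $\bar x$ to $\bar y$ is an injective map $h:N_r(\bar x)\to\CC$ with $h(x_i)=y_i$ for all $i$, such that:
\begin{description}
\item[(H1)] $h(\pi\cdot u)=\pi\cdot h(u)$, and $a\#u$ iff $a\#h(u)$, for all $u\in N_r(\bar x)$, $\pi\in\Perm(D)$ and $a\in D$.
\item[(H2)] Let $u\in N_{r-1}(\bar x)$. If $u$ is opaque, so is $h(u)$. If $u=c(\bar a;\bar u)$ is a decomposition, then $h(u)=c(\bar a;h(\bar u))$.
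\end{description}
We write $\bar x\equiv_r\bar y$ if there is such a map. \qed
\end{definition}

Clearly $\bar x\equiv_{r+1}\bar y$ implies $\bar x\equiv_r\bar y$.

\begin{lemma}\label{lem:maps}~
\begin{enumerate}
\item Let $h$ be an injective map into $\CC$ that satisfies (H1) on an invariant subset of $\CC$ containing $\bar u$ and $\bar v$. Let $\bar a,\bar b$ be in $D$. Then $c(\bar a;\bar u)=c'(\bar b;\bar v)$ iff $c(\bar a;h(\bar u))=c'(\bar b;h(\bar v))$. Moreover, $c(\bar a;\bar u)\in\CC$ iff $c(\bar a;h(\bar u))\in\CC$.
\item An $r$-map from $\bar x$ to $\bar y$ maps $N_i(\bar x)$ onto $N_i(\bar y)$ for all $i\le r$, and its inverse is an $r$-map from $\bar y$ to $\bar x$.
\item If $\bar x\equiv_1\bar y$, then $\bar x$ and $\bar y$ satisfy the same flat atomic formulas, under every assignment of the atom variables in $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The conditions in (E2), (E3) and (L) involve only the freshness of atoms of $D$ and equations $u_j=\pi\cdot v_l$ with $\pi\in\Perm(D)$. The map $h$ preserves and reflects both.

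(2) Let $u\in N_{r-1}(\bar x)$. If $u$ is opaque, neither $u$ nor $h(u)$ has children. If $u=c(\bar a;\bar u)$ is a decomposition, then the children of $h(u)$ lie in exactly the orbits of the $h(u_j)$. So the first claim follows by induction on $i$.

The inverse satisfies (H1). By (H2), $u$ is opaque iff $h(u)$ is. By the first claim, any decomposition of $h(u)$ has the form $c'(\bar b;h(\bar v))$. Comparing it with $c(\bar a;h(\bar u))$ and using (1) gives $u=c'(\bar b;\bar v)$. Hence the inverse satisfies (H2).

(3) The formulas $A\#X$ and $X\doteq\pi\cdot Y$ are preserved by (H1), and $X\doteq c(\bar A;\bar Y)$ is preserved by (H2). The converse direction follows from (2). \qed
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Let $r\ge1$, $q=(w+1)^r$ and $R=r+2q$. If $\bar x\equiv_R\bar y$, then for every $x\in\CC$ there is $y\in\CC$ with
\[(\bar x,x)\equiv_r(\bar y,y)\qquad\mbox{and}\qquad\hgt(y)\le\max\nolimits_i\hgt(y_i)+q.\]
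If all free atoms of $\bar y$ are in $D$, then $y$ can be chosen with the same property.
\end{lemma}
\begin{proof}
Let $h$ be an $R$-map from $\bar x$ to $\bar y$. Put $M_i=N_i(\bar x)$, $M_i'=N_i(\bar y)$ and $N=N_r(\bar x,x)=M_r\cup N_r(x)$.

The $q+1$ sets $M_{j+1}\setminus M_j$ with $r\le j\le r+q$ are invariant and pairwise disjoint, and $N_r(x)$ has at most $q$ orbits. So we can fix a $j$ in this range with
\begin{equation}\label{eq:gap}
N\cap M_{j+1}\subseteq M_j.
\end{equation}
Call $u\in N$ {\em old} if $u\in M_j$, and {\em new} otherwise. The new elements lie in $N_r(x)$. A new element is {\em inner} if it is in $N_{r-1}(x)$ and not opaque. Otherwise it is a {\em leaf}. The children of an inner element are in $N$.

Give rank $0$ to old elements and leaves. Give an inner element one more than the maximal rank of its children. Rank is constant on orbits. It is at most $q$, since a chain of inner elements, each a child of the previous one, has decreasing depths and so visits different orbits.

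We define $g:N\to\CC$ as follows.
\begin{itemize}
\item On old elements, $g=h$.
\item From each orbit of leaves pick one $u$. By Lemma \ref{lem:supply}, choose an opaque $z_u$ of the same type with free atoms in $D$. Choose the $z_u$ in pairwise different orbits, outside the finitely many orbits of $M_R'$. Put $g(\pi\cdot u)=\pi\cdot z_u$.
\item For an inner element with a decomposition $u=c(\bar a;\bar u)$, put $g(u)=c(\bar a;g(\bar u))$.
\end{itemize}
We show by induction on $n\le q$ that, on the elements of rank at most $n$, the map $g$ is well defined, is injective, satisfies (H1), and has the following property:
\begin{equation}\label{eq:back}
\mbox{if $g(u)=h(v)$ with $v\in M_i$ and $i+n\le R$, then $u=v$.}
\end{equation}

Let $n=0$. Since $u$ and $z_u$ have the same type, $g$ is well defined and injective on each orbit of leaves, and satisfies (H1) there. The remaining claims follow from the injectivity of $h$ and the choice of the orbits of the $z_u$.

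Let $n\ge1$, and let $u=c(\bar a;\bar u)$ have rank $n$. By the induction hypothesis and Lemma \ref{lem:maps}(1), $g(u)$ is in $\CC$ and does not depend on the decomposition. Condition (H1) follows from (E1) and (E2).

To prove (\ref{eq:back}), suppose $g(u)=h(v)$ with $v\in M_i$ and $i+n\le R$. Then $c(\bar a;g(\bar u))$ is a decomposition of $h(v)\in M_{R-1}'$. Condition (H2) for $h^{-1}$ gives $v=c(\bar a;\bar v)$ with $v_l\in M_{i+1}$ and $h(v_l)=g(u_l)$. The $u_l$ have rank at most $n-1$, so $u_l=v_l$ by induction. Hence $u=v$.

To prove injectivity, suppose $g(u)=g(u')$ with $u'$ of rank at most $n$. If $u'$ is old, then $u=u'$ by (\ref{eq:back}), because $j+n\le r+2q=R$. If $u'$ is inner, then $u=u'$ by Lemma \ref{lem:maps}(1). Finally, $u'$ cannot be a leaf, since $g(u)$ is not opaque. This completes the induction.

It remains to check (H2) on $N_{r-1}(\bar x,x)$. For new elements it holds by construction. For an old element $u$, it holds for $h$, since $j\le R-1$. The children of $u$ lie in $N\cap M_{j+1}$, so they are old by (\ref{eq:gap}), and $g$ agrees with $h$ on them.

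Thus $g$ is an $r$-map from $(\bar x,x)$ to $(\bar y,y)$, where $y=g(x)$. The images of elements of rank $0$ have height at most $\max_i\hgt(y_i)$, which gives the bound on $\hgt(y)$. For the last claim, note that the $z_u$ have their free atoms in $D$, and that passing to children or applying a constructor with atoms in $D$ introduces no free atom outside $D$. \qed
\end{proof}

\begin{lemma}\label{lem:game}
Let $\psi$ be flat, with at most $n$ nested expression quantifiers and any number of atom quantifiers. If $\bar x\equiv_{r_n}\bar y$, then $\psi(\bar x)$ holds iff $\psi(\bar y)$ holds, under every assignment of the atom variables in $D$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. Atomic formulas are covered by Lemma \ref{lem:maps}(3). For an atom quantifier, choose the same atom on both sides. For an expression quantifier, use Lemma \ref{lem:ext} with $r=r_{n-1}$, together with the symmetry of $\equiv_{r_n}$. \qed
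\end{proof}

\begin{proof}[of Theorem \ref{thm:reduce}]
(Expand) is applied to $k$ levels of quantifiers. Each application of (Elim) removes an opaque quantifier and copies only a formula without such quantifiers. So the algorithm terminates, and its output is a sentence over $\TT(\CC,D)$.

{\em (Expand).} Suppose $\exists X_i.\psi$ holds for values $\bar x$ of $X_1,\ldots,X_{i-1}$ that have height at most $(i-1)K$. Apply Lemma \ref{lem:ext} to a witness, with $\bar y=\bar x$ and $r=r_k$. By Lemma \ref{lem:game}, the result is a witness of height at most $iK$. Hence we may restrict every $X_i$ to height at most $iK$ without changing the truth value of the sentence. The expressions of $\CC$ of this height are exactly the values of the terms $t\in T_{iK}$ under assignments that satisfy $\mathit{ok}_t$.

{\em (Simp)} is correct by Lemma \ref{lem:decomp}, since a permuted opaque expression is opaque.

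{\em (Elim).} Let $z_i$ be the value of $Z_i$, and suppose that $z$ is a witness for $Z$. If $z$ is obtained from some $z_i$ by at most $\ell$ swappings of atoms of $D$, then the $i$-th of the last $m$ disjuncts holds. Otherwise every equation $Z\doteq\pi\cdot Z_i$ in $\psi$ is false, whatever values its atom variables take. The other atomic formulas that contain $Z$ depend only on the type of $z$. So $\psi^\tau$ holds for this type.

Conversely, each of the last $m$ disjuncts provides a witness directly. If $\psi^\tau$ holds, use Lemma \ref{lem:supply} to choose an opaque $z$ of type $\tau$ outside the orbits of $z_1,\ldots,z_m$. Then $\psi$ holds for $z$. \qed
\end{proof}

\section{Decidable Cases}\label{sec:dec}

\begin{theorem}\label{thm:concrete}
Given a finite $D$ and a sentence, it is decidable whether the sentence is true in $\MM(\CC,D)$. In particular, truth in $\LRL$ is decidable for sentences without atom quantifiers.
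\end{theorem}
\begin{proof}
By Lemma \ref{lem:supply}, the structure $\TT(\CC,D)$ is finite and can be computed. So Theorem \ref{thm:reduce} gives a decision procedure. The meaning of a sentence without atom quantifiers does not depend on $D$, so we may take any finite $D$ that contains its atoms. \qed
\end{proof}

This covers disunification for the language of \cite{sklv}, as well as subsumption and completeness of unifiers.

\begin{theorem}\label{thm:gf}
The theories of $\GF$, $\LRL_1$ and $\LRL_0$, with arbitrary quantification over atoms and expressions, are decidable.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:supply}, a type is now just a finite set $S$ of atoms. The formula $\tau\in\Fix(\pi)$ becomes $\forall C.\,(C\in S\to\pi(C)=C)$, where $\pi(C)=C$ is a Boolean combination of atom equations. Identify $\MBA$ with $\mathbb{N}$. The output of \reduce\ is then a sentence of the weak monadic second-order theory of one successor, which is decidable \cite{buechi}. \qed
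\end{proof}

No elementary time bound is possible in these two theorems, since the structures have a pairing function \cite{ferrante-rackoff}.

For $\LRL$ itself we can still allow one alternation of atom quantifiers. The argument follows the one for the Bernays--Sch\"onfinkel--Ramsey class \cite{bgg}.

\begin{theorem}\label{thm:ea}
Truth in $\LRL$ is decidable for sentences $\exists\bar A\,\exists\bar X\,\forall\bar B.\,\psi$, where $\psi$ has no atom quantifiers but may have arbitrary expression quantifiers. In particular, it is decidable for all $\exists^*\forall^*$ and all $\forall^*\exists^*$ sentences.
\end{theorem}
\begin{proof}
Let $D_0$ consist of the concrete atoms of the sentence and $|\bar A|$ further atoms. Let $D_1$ consist of $|\bar B|+1$ other atoms, and put $D=D_0\cup D_1$. We claim that the sentence is true in $\MM(\LRL,\MBA)$ iff
\begin{equation}\label{eq:ea}
\textstyle\exists\bar A\,\exists\bar X.\ \bigl(\bigwedge_i A_i\in D_0\ \wedge\ \bigwedge_{b\in D_1,\,j}b\#X_j\ \wedge\ \forall\bar B.\,\psi\bigr)
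\end{equation}
is true in $\MM(\LRL,D)$. Here $A_i\in D_0$ is a finite disjunction. The theorem then follows from Theorem \ref{thm:concrete}.

For given values of its free variables, $\psi$ has the same meaning in both structures. Its truth value does not change if we apply to these values a permutation that fixes the concrete atoms.

Suppose the sentence has witnesses $\bar a,\bar x$. A permutation that fixes the concrete atoms moves $\bar a$ into $D_0$ and moves the free atoms of $\bar x$ away from $D_1$. This gives witnesses for (\ref{eq:ea}).

Conversely, let $\bar a,\bar x$ be witnesses for (\ref{eq:ea}), which we may assume to be flat. Start with the empty tuples and apply Lemma \ref{lem:ext} once for each component of $\bar x$. For any prescribed $r$, this yields $\bar y\equiv_r\bar x$ with all free atoms in $D$. For large $r$, Lemma \ref{lem:game} shows that $\bar a,\bar y$ are also witnesses. So the free atoms of $\bar y$ are in $D_0$.

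Now let $\bar b$ be any values in $\MBA$ for $\bar B$. Some permutation fixes $D_0$ pointwise and moves $\bar b$ into $D$. It fixes $\bar a$ and $\bar y$. Hence $\psi(\bar a,\bar y,\bar b)$ holds. \qed
\end{proof}

\section{Hardness of the Unrestricted Theory}

In this section the expression variables range over $\LRL$, or over $\LRL_d$ for some $d\ge2$. The formulas will contain no constructors at all. Define
\begin{align*}
E_X(A,B)&:=(A\#X\wedge A\doteq B)\vee(\neg A\#X\wedge\neg A\doteq B\wedge X\doteq(A~B)\cdot X),\\
\mathit{Inv}(X)&:=(\forall A\exists B.\,E_X(A,B))\wedge\forall ABC.\,(E_X(A,B)\wedge E_X(A,C)\to B\doteq C).
\end{align*}
By an {\em involution} we mean a permutation $s$ of atoms with $s^2=\mathit{id}$.

\begin{lemma}\label{lem:inv}
If $\mathit{Inv}(x)$ holds, then $E_x$ is the graph of an involution. Every involution arises in this way from some $x\in\LRL_2$.
\end{lemma}
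\begin{proof}
If $a\in\FA(x)$ and $(a~b)\cdot x=x$, then $b\in\FA(x)$. So $E_x$ is symmetric. The formula $\mathit{Inv}(x)$ says that $E_x$ is a total function, and this function moves only the finitely many atoms in $\FA(x)$.

Conversely, let $s=(a_1~b_1)\cdots(a_n~b_n)$ with all $2n$ atoms distinct. Take the tuple $x=(\bag{a_1,b_1},\ldots,\bag{a_n,b_n})$. A swapping that moves a free atom of $x$ fixes $x$ iff it is one of the $(a_i~b_i)$. So $E_x$ is the graph of $s$. \qed
\end{proof}

Every cycle is a product of two reflections, so every permutation of atoms is a product of two involutions. Thus a pair of expression variables acts as a permutation variable.

\begin{theorem}\label{thm:eae}
Truth of $\exists^*\forall^*\exists^*$ sentences is undecidable in $\LRL$, and in $\LRL_d$ for every $d\ge2$. This holds even if expression variables occur only in the first block and the sentence contains no constructors.
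\end{theorem}
\begin{proof}
By Slobodskoi's theorem \cite{slobodskoi}, the following problem is undecidable. Given words $v_0,v_1,\ldots,v_m$ in letters $g_1^{\pm1},\ldots,g_n^{\pm1}$, are there elements $g_1,\ldots,g_n$ of a finite group with $v_1=\dots=v_m=1$ and $v_0\ne1$? Finitely many permutations of atoms generate a finite group, and every finite group arises in this way. So we may ask for permutations of atoms instead.

Replace $g_i$ by $X_iY_i$ and $g_i^{-1}$ by $Y_iX_i$. For a resulting word $v=U_1\cdots U_l$ in these expression variables, let $P_v(A_0,\ldots,A_l)$ be the conjunction of the formulas $E_{U_j}(A_j,A_{j-1})$ for $1\le j\le l$. If the $U_j$ represent involutions, this formula traces the image $A_0$ of $A_l$ under their product. Consider the sentence
\begin{align*}
\exists\bar X\bar Y.\ &\textstyle\bigwedge_{i=1}^n(\mathit{Inv}(X_i)\wedge\mathit{Inv}(Y_i))\ \wedge\ \bigwedge_{j=1}^m\forall\bar A.\,(P_{v_j}(\bar A)\to A_0\doteq A_{|v_j|})\\
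&\wedge\ \exists\bar C.\,(P_{v_0}(\bar C)\wedge\neg C_0\doteq C_{|v_0|}).
\end{align*}
By Lemma \ref{lem:inv}, it is true iff the required permutations exist. Moving $\exists\bar C$ into the first block gives a prenex form of the stated shape. \qed
\end{proof}

\begin{theorem}\label{thm:arith}
The theory of $\LRL$, and that of $\LRL_d$ for every $d\ge2$, is many-one equivalent to the first-order theory of $(\mathbb{N},+,\cdot)$.
\end{theorem}
\begin{proof}
Expressions can be enumerated and atomic formulas can be evaluated effectively. So the theory reduces to arithmetic.

For the converse, we can quantify over finite sets of atoms, represented as $\FA(X)$, and over permutations, by Lemma \ref{lem:inv}. Represent a number by any set of that size. Two sets have the same size iff a permutation maps one onto the other. Addition is the union of disjoint representatives.

The cycle of $\pi$ through an atom is definable as the least finite set that contains the atom and is closed under $\pi$. For $P\ne\emptyset$, we have $|S|=|P|\cdot|Q|$ iff there are a permutation $\pi$ and a set $T\subseteq S$ with $|T|=|Q|$, such that $S$ is closed under $\pi$ and every cycle of $\pi$ in $S$ has size $|P|$ and meets $T$ exactly once. For $P=\emptyset$ the condition is $S=\emptyset$. So $(\mathbb{N},+,\cdot)$ is interpreted in the theory. \qed
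\end{proof}

\section{Lambda Terms over a Finite Signature}

So far, long tuples have supplied the opaque expressions. In the pure lambda calculus there are none, but deep terms can take their place.

\begin{theorem}\label{thm:lambda}
Let ${\cal F}_0$ be a finite signature with a symbol of arity at least two, and let $\Lambda$ be the set of letrec-free expressions over ${\cal F}_0$. The first-order theory of $\Lambda$, with swappings, freshness and quantification over atoms and expressions, is decidable.
\end{theorem}
\begin{proof}
Let ${\cal F}$ extend ${\cal F}_0$ by new tuple symbols, and take $\CC=\LRL_0$, $D=\MBA$ and $\Sigma={\cal F}_0\cup\{\lambda,\at\}$. Then $\Lambda\subseteq\CC$ is closed under taking arguments and has no opaque element.

Call $y\in\CC$ {\em $r$-clean} if $N_{r-1}(y)$ has no opaque element. This is expressed by the formulas $\mathit{cl}_0(X):=\mathit{true}$ and
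\[\textstyle\mathit{cl}_{r+1}(X):=\bigvee_{c\in\Sigma}\exists\bar A\bar Y.\,(X\doteq c(\bar A;\bar Y)\wedge\bigwedge_j\mathit{cl}_r(Y_j)).\]
For a flat formula $\varphi$ over $\Sigma$, obtain $\varphi^+$ by restricting each quantifier $\exists X.\psi$ to $r_n$-clean expressions, where $n$ is the nesting depth of expression quantifiers in $\psi$.

Let $\varphi$ have at most $n$ nested expression quantifiers. We claim that if $\bar x\equiv_{r_n}\bar y$ with $\bar x$ in $\Lambda$, then $\varphi(\bar x)$ holds in $\Lambda$ iff $\varphi^+(\bar y)$ holds in $\CC$. For sentences, this reduces the problem to Theorem \ref{thm:gf}.

The induction is that of Lemma \ref{lem:game}. Given a witness $x\in\Lambda$, Lemma \ref{lem:ext} yields $y$ with $(\bar x,x)\equiv_r(\bar y,y)$ for the required $r$, and $y$ is $r$-clean by (H2).

Given an $r$-clean witness $y\in\CC$, we need a corresponding $x$ in $\Lambda$. Repeat the proof of Lemma \ref{lem:ext} with the two sides exchanged, but choose the expressions $z_u$ in $\Lambda$. This is possible with any prescribed finite set of free atoms and with arbitrarily large depth: combine the atoms and $\lambda a.a$ using the symbol of arity at least two, and add vacuous abstractions. Let $\Delta$ be the maximal depth in $N_R(\bar x)$. Choose the depths of the $z_u$ so that they exceed $\Delta+q$ and differ pairwise by more than $q$.

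Apart from the height bound, which is not needed here, the opacity of the $z_u$ was used at two places. The first is (H2) for new opaque elements of $N_{r-1}(y)$, and there are none since $y$ is $r$-clean. The second is that the image of an inner element differs from the images of the leaves. This still holds. By induction on the rank, the depth of such an image is either at most $\Delta+q$, or exceeds the depth of some $z_u$ by a number between $1$ and $q$. So it is not the depth of any $z_u$.

All images lie in $\Lambda$, so we obtain the required $x$. \qed
\end{proof}

\section{Conclusion and Future Research}

We reduced the first-order theory of letrec-expressions to a theory of finite sets of atoms with permutation groups. It is decidable if atoms are not quantified, and also if the variables range over garbage-free expressions. With both quantified atoms and garbage, the single fixpoint $\bag{a,b}$ suffices to interpret arithmetic, and undecidability begins at the prefix $\exists^*\forall^*\exists^*$.

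The bounds used by \reduce\ are far too large for an implementation. It remains to determine the exact complexity of the $\exists^*\forall^*$ fragment, and to find a rule-based procedure for it that builds on the unification algorithm of \cite{sklv}.

\end{document}
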